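\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{property}[1]{\begin{list}{}{\setlength{\leftmargin}{11pt}}\item[]\textit{#1.}}{\end{list}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\im}{\operatorname{Im}}

\title{Robust Hierarchical Clustering for Directed Networks:\\ A Characterization without Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
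\maketitle

\begin{abstract}
We characterize robust hierarchical clustering methods for directed networks without assuming the axioms of value and transformation. Following Carlsson, M\'emoli, and Segarra, a method is robust if it is excisive, linear scale preserving, and stable. We replace both of their axioms by an inequality on a single number: moving one node uniformly away from all the others does not lower the root of the dendrogram. Our main result is that a method obeying this inequality is robust if and only if it is generated by approximate copies of a collection of representers, with errors of fit charged at the rate given by the stability constant. The inequality cannot be omitted. The key step uses no axiom at all: every excisive method that is continuous in the Gromov--Hausdorff sense can be relabeled, in a unique way, so that its merge heights vary continuously even when nodes collide. We deduce that a robust method satisfies the axiom of transformation exactly when the height of its root is monotone. The characterization also holds for finite metric spaces, where it covers a continuum of methods, whereas admissibility allows only single linkage.
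\end{abstract}

\section{Introduction}\label{sec:intro}

A hierarchical clustering method turns pairwise dissimilarities into a nested family of partitions. In citation, trade, or regulatory data the dissimilarity from one node to another differs from the one in the opposite direction, and there are many reasonable ways to reconcile the two. The axiomatic approach organizes these choices by listing the properties that a method should have and then describing every method that has them.

Carlsson, M\'emoli, and Segarra \cite{CMS} carried out this program for \emph{robust} methods. These are the methods that are consistent under restriction to a cluster, commute with changes of units, and are Lipschitz for the Gromov--Hausdorff distance between networks. Their main theorem identifies robust methods with methods generated by model networks called representers. It applies to \emph{admissible} methods, i.e., those satisfying the axioms of value and transformation of \cite{CMRS18}. The second axiom is a strong one. It constrains every merge height under every dissimilarity reducing map, and it is what carries a cluster from a representer to a data set. On undirected networks the two axioms leave only single linkage, so that robustness has nothing left to select.

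In this paper we show that robustness itself does most of the work assigned to admissibility. The only axiom we keep concerns the resolution at which the whole network becomes one cluster, which we call the \emph{root height}.

\medskip\noindent{\bf Contributions.} We obtain three groups of results.

\noindent i) With no axiom assumed, we show that every excisive and continuous method has a canonical labeling (Theorem~\ref{thm:label}). As a consequence, scale preservation and stability pass from the root height to all merge heights of the relabeled method (Proposition~\ref{prop:root}).

\noindent ii) We replace admissibility by the Axiom of Isolation, which says that pushing one node away from the rest does not lower the root height. Under this axiom a method is robust with stability constant $L$ if and only if it is \emph{elastically representable} with the same constant (Theorem~\ref{thm:main}). The theorem holds for directed and undirected networks, with or without the triangle inequality. It covers a continuum of inadmissible methods, and it fails if the axiom is removed (Examples~\ref{ex:triple} and~\ref{ex:delay}).

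\noindent iii) We determine which robust methods are given by the original formula of \cite{CMS}: exactly those with monotone root height (Corollary~\ref{cor:rigid}). For methods that commute with all increasing changes of scale, a case proposed for study in \cite[Section 7]{CMS}, we obtain a characterization with no axiom (Corollary~\ref{cor:ordinal}).

\medskip\noindent{\bf Related work.} The link between excisiveness and representability is due to Carlsson and M\'emoli \cite{CM13}, for flat clustering of metric spaces. It was extended to hierarchical clustering of networks in \cite{CMRS16,CMS}, and there are related theories for directed graphs \cite{MP} and hypergraphs \cite{Agdur}. All of these assume functoriality, i.e., some form of the axiom of transformation. So does the characterization of single linkage in \cite{CM10}. Continuity as a requirement on clustering goes back to Jardine and Sibson \cite{JS}, and Mart\'inez-P\'erez \cite{Martinez} showed that broad classes of rules against chaining destroy the Gromov--Hausdorff stability of linkage-based methods. Ackerman and Ben-David \cite{AB} characterize linkage-based methods by locality and outer consistency. The latter also moves points apart, but it constrains partitions and not a height. Kuroda et al.\ \cite{KDGT} study Kleinberg-type axioms for hierarchies without heights.

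We borrow several ideas. Taking the normalized clusters of a method as its representers, and factoring through single linkage, come from \cite{CM13,CMS}. Our elastic cost is McShane's extension formula \cite{McShane}. Continuous selections are a standard tool of nonsmooth analysis \cite{Scholtes}. The passage to threshold graphs in Corollary~\ref{cor:ordinal} follows Janowitz's treatment of ordinal methods \cite{Janowitz}, and the resulting methods are motivic schemes in the sense of \cite{MP}. What we add is the canonical labeling, and its use to derive from the root height the functoriality that earlier representation theorems assume.

\medskip\noindent{\bf Paper outline.} Section~\ref{sec:prelim} fixes notation and states the axioms. Section~\ref{sec:robust} develops the structure of robust methods, and Section~\ref{sec:rep} introduces elastic representers. The main theorem and its corollaries are in Section~\ref{sec:main}. Section~\ref{sec:examples} gives examples that mark its scope. The longer proofs are in the appendix.

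\section{Preliminaries}\label{sec:prelim}

A \emph{network} $N=(X,A)$ consists of a finite nonempty set $X$ and a function $A:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. We write $A|S$ for the restriction to $S\times S$, $t*N=(X,tA)$, and $\bar A(x,x')=\max\{A(x,x'),A(x',x)\}$. On any set, $J$ denotes the function equal to $0$ on the diagonal and $1$ elsewhere. For a map $\phi:Z\to X$ we put $\phi^*A(z,z')=A(\phi(z),\phi(z'))$. Inequalities between functions are pointwise and $\|\cdot\|$ is the maximum norm. If $\phi$ is surjective, then $\phi^*$ preserves this norm.

A \emph{correspondence} between $N=(X,A)$ and $N'=(Y,B)$ is a set $R\subseteq X\times Y$ that projects onto both factors. Its distortion and the Gromov--Hausdorff distance are
\[
\dis R=\max_{(x,y),(x',y')\in R}|A(x,x')-B(y,y')|,\qquad d_\cN(N,N')=\tfrac12\min_R\dis R .
\]
We have $|\max A-\max B|\le 2d_\cN(N,N')$, and $2d_\cN(N,N')\le\|B-\rho^*A\|$ for every surjection $\rho:Y\to X$.

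Throughout, $\cC$ is any one of four collections: the collection $\cN$ of all networks, the undirected networks, the networks satisfying the directed triangle inequality, or the finite metric spaces. We write $A\in\cC(X)$ if $(X,A)\in\cC$. Each $\cC$ is closed under restriction and under $d_\cN$-limits in $\cN$. Each $\cC(X)$ is convex, contains $J$, and is closed under positive multiples. Moreover, $B+\phi^*A\in\cC(Z)$ whenever $B\in\cC(Z)$, $A\in\cC(X)$, and $\phi:Z\to X$. In particular, $\phi^*A$ is the limit of $\phi^*A+sJ\in\cC(Z)$ as $s\downarrow0$.

An \emph{ultrametric} is a symmetric dissimilarity $u$ with $u(x,x'')\le\max\{u(x,x'),u(x',x'')\}$. Ultrametrics are equivalent to dendrograms \cite{CM10}. The \emph{blocks} at resolution $\delta\ge0$ are the classes of the relation $u\le\delta$, and a \emph{cluster} is a block at some resolution. Thus a nonempty set $C$ is a cluster if and only if
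\begin{equation}\label{eq:cluster}
\max (u|C)<u(x,y)\qquad\text{for all }x\in C,\ y\notin C .
\end{equation}
A \emph{method} $\cH$ on $\cC$ assigns to every $(X,A)\in\cC$ an ultrametric network $(X,u_A)$. We do not assume that it commutes with renaming the nodes. Its \emph{root height} is
\[
h(A)=\max_{x,x'\in X}u_A(x,x'),
\]
also written $h(N)$. It is positive when $|X|\ge2$.

For a symmetric dissimilarity $\lambda$, single linkage is $\SL(\lambda)(x,x')=\min\max_i\lambda(x_i,x_{i+1})$, where the minimum is over chains $[x=x_0,\dots,x_l=x']$ with $l\ge1$. It is the largest ultrametric below $\lambda$. Transferring chains through a correspondence $R$ gives the familiar estimate
\begin{equation}\label{eq:SL}
\max|\SL(\lambda)(x,x')-\SL(\lambda')(y,y')|\le\max|\lambda(x,x')-\lambda'(y,y')|,
\end{equation}
where both maxima are over $(x,y),(x',y')\in R$.

\subsection{Admissibility and the Axiom of Isolation}

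A method is \emph{admissible} \cite{CMRS18} if it satisfies the next two axioms.

\begin{property}{(A1) Axiom of Value}
If $X=\{p,q\}$, then $u_A(p,q)=\bar A(p,q)$.
\end{property}
\begin{property}{(A2) Axiom of Transformation}
If $\phi:(X,A)\to(Y,B)$ is dissimilarity reducing, i.e., $\phi^*B\le A$, then $\phi^*u_B\le u_A$.
\end{property}

We assume neither. For $z\in X$, let $E_z(x,x')$ be $1$ if exactly one of $x,x'$ equals $z$, and $0$ otherwise. Since $E_z$ is the pullback of $J$ by the indicator function of $z$, we have $A+\tau E_z\in\cC(X)$ for $A\in\cC(X)$ and $\tau\ge0$.

\begin{property}{(A0) Axiom of Isolation}
For all $A\in\cC(X)$, $z\in X$, and $\tau\ge0$, we have $h(A+\tau E_z)\ge h(A)$.
\end{property}

In words, turning a node into an outlier does not make the whole network merge earlier. Axiom (A2) implies (A0): use only the identity map from $(X,A+\tau E_z)$ to $(X,A)$, and compare only the largest entries of the outputs. Unlike (A2), the new axiom never compares networks on different node sets, and it makes no statement about which nodes merge.

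\section{Robust hierarchical clustering methods}\label{sec:robust}

Let $L>0$. Following \cite{CMS}, a method on $\cC$ is \emph{robust with constant $L$} if it has the following three properties, and \emph{robust} if this is so for some $L$.

\begin{property}{(P1) Excisiveness}
$u_{A|C}=u_A|C$ for every cluster $C$ of $u_A$.
\end{property}
\begin{property}{(P2) Linear Scale Preservation}
$u_{\alpha A}=\alpha u_A$ for every $\alpha>0$.
\end{property}
\begin{property}{(P3) Stability}
$d_\cN(\cH(N),\cH(N'))\le L\,d_\cN(N,N')$ for all $N,N'\in\cC$.
\end{property}

We call $\cH$ \emph{continuous} if $d_\cN(N_k,N)\to0$ in $\cC$ implies $d_\cN(\cH(N_k),\cH(N))\to0$. In that case $h$ is continuous for $d_\cN$. A robust method is continuous, and its root height satisfies
\begin{align}
h(\alpha A)&=\alpha h(A)\quad(\alpha>0),\tag{R2}\\
|h(N)-h(N')|&\le 2L\,d_\cN(N,N').\tag{R3}
\end{align}
For an excisive method every merge height is a root height. Indeed, if $C$ is the block of $x$ at resolution $u_A(x,x')$, then $x'\in C$ and
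\begin{equation}\label{eq:select}
u_A(x,x')=h(A|C).
\end{equation}

\subsection{Canonical labeling}

The distance $d_\cN$ ignores the names of the nodes. Hence (P3) says that the \emph{shape} of the dendrogram varies slowly, but it does not assert that $u_A(x,x')$ is continuous in $A$. For instance, complete linkage on three points has a continuously varying shape, although the pair that merges first jumps at a tie. The next theorem shows that an excisive continuous method, being defined on networks of all sizes, can have no essential jump of this kind.

\begin{theorem}\label{thm:label}
Let $\cH$ be an excisive and continuous method on $\cC$. There is a unique method $\cH^\flat$ on $\cC$ whose outputs $v_A$ satisfy the following for every $A\in\cC(X)$.
\begin{enumerate}
\item[(a)] $v_A=\sigma^*u_A$ for some permutation $\sigma$ of $X$.
\item[(b)] For every surjection $\rho:Z\to X$, we have $v_B\to\rho^*v_A$ as $B\to\rho^*A$ with $B\in\cC(Z)$.
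\end{enumerate}
Moreover, $\cH^\flat$ is excisive.
\end{theorem}

By (a), the two methods have the same root height. By (b) with $\rho$ bijective, $v_A$ is continuous in $A$ and commutes with renaming the nodes. The proof, in Appendix~\ref{app:label}, replaces the nodes by tiny groups of pairwise different sizes. Excisiveness forces these groups to be clusters, and their sizes can then be read from the shape of the dendrogram. They therefore serve as labels that are visible to $d_\cN$.

\subsection{From the root to the dendrogram}

By Theorem~\ref{thm:label} and \eqref{eq:select}, the function $A\mapsto v_A(x,x')$ is continuous and everywhere equals one of the finitely many continuous functions $A\mapsto h(A|S)$. Such selections inherit monotonicity.

\begin{lemma}\label{lem:select}
Let $f,g_1,\dots,g_m$ be continuous real functions on an interval, with $f(\tau)\in\{g_1(\tau),\dots,g_m(\tau)\}$ for all $\tau$. If every $g_j$ is nondecreasing, so is $f$. If every $g_j$ is $K$-Lipschitz, so is $f$.
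\end{lemma}
\begin{proof}
Given $a<b$, let $\tau_0$ be the largest point of $[a,b]$ with $f(\tau_0)\ge f(a)$. If $\tau_0<b$, there are an index $j$ and points $\tau_k\downarrow\tau_0$ in $(\tau_0,b]$ with $f(\tau_k)=g_j(\tau_k)$. Continuity gives $g_j(\tau_0)=f(\tau_0)$, so $f(\tau_k)\ge f(\tau_0)\ge f(a)$, a contradiction. Hence $f(b)\ge f(a)$. For the second assertion, apply the first to $K\tau\pm f(\tau)$.
\end{proof}

\begin{proposition}\label{prop:root}
Let $\cH$ be excisive and continuous. If (R2) holds, then $\cH^\flat$ satisfies (P2). If (R3) holds, then for every correspondence $R$ between $(X,A)$ and $(Y,B)$ in $\cC$,
\begin{equation}\label{eq:strong}
|v_A(x,x')-v_B(y,y')|\le L\dis R\qquad\text{for all }(x,y),(x',y')\in R .
\end{equation}
\end{proposition}
\begin{proof}
Under (R2), the continuous function $\alpha\mapsto v_{\alpha A}(x,x')/\alpha$ takes values in the finite set $\{h(A|S):\emptyset\ne S\subseteq X\}$, so it is constant.

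Assume (R3), and let $\rho_X,\rho_Y$ be the projections of $R$. For $s>0$ and $\tau\in[0,1]$ put
\[
B_\tau=(1-\tau)\rho_X^*A+\tau\rho_Y^*B+sJ\in\cC(R).
\]
Each function $\tau\mapsto h(B_\tau|S)$ is $(L\dis R)$-Lipschitz. Lemma~\ref{lem:select} gives $\|v_{B_0}-v_{B_1}\|\le L\dis R$. Let $s\downarrow0$ and use Theorem~\ref{thm:label}(b).
\end{proof}

One consequence is that, on metric spaces, no excisive stable method avoids chaining. The correspondence formed by the diagonal and one pair $(x,x')$ has distortion at most $A(x,x')$. So \eqref{eq:strong} gives $v_A\le LA$, and hence $v_A\le L\,\SL(A)$. In particular, $\cH$ has at most as many blocks at resolution $L\delta$ as single linkage has at resolution $\delta$.

\subsection{Heredity}

A method that forms clusters by finding copies of representers cannot lose a cluster when nodes are added. We record this as a property.

\begin{property}{(H) Heredity}
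A method is \emph{hereditary} if $u_A|S\le u_{A|S}$ for all $A\in\cC(X)$ and all nonempty $S\subseteq X$.
\end{property}

Heredity compares full dendrograms on different node sets. Nevertheless, for robust methods it follows from the Axiom of Isolation.

\begin{proposition}\label{prop:heredity}
Let $\cH$ be excisive and continuous, and assume (R2) and (A0). Then $\cH=\cH^\flat$, and $\cH$ is hereditary.
\end{proposition}
\begin{proof}
Let $A\in\cC(X)$ with $|X|\ge2$, fix $z\in X$, and put $Y=X\setminus\{z\}$ and $A_\tau=A+\tau E_z$. Let $\chi:X\to\{0,1\}$ be the indicator function of $z$. As $\tau\to\infty$ we have $A_\tau/\tau\to\chi^*J$. By Proposition~\ref{prop:root} and Theorem~\ref{thm:label}(b),
\[
v_{A_\tau}/\tau=v_{A_\tau/\tau}\longrightarrow\chi^*v_J .
\]
The limit vanishes on $Y\times Y$ and is positive between $Y$ and $z$. By \eqref{eq:cluster}, $Y$ is a cluster of $v_{A_\tau}$ for large $\tau$. Since $\cH^\flat$ is excisive and $A_\tau|Y=A|Y$, we then have $v_{A_\tau}|Y=v_{A|Y}$.

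Every function $\tau\mapsto h(A_\tau|S)$ is nondecreasing on $[0,\infty)$: it is constant if $z\notin S$, and (A0) applies if $z\in S$. By Lemma~\ref{lem:select}, every entry of $v_{A_\tau}$ is nondecreasing in $\tau$. Hence $v_A|Y\le v_{A|Y}$. Removing nodes one at a time shows that $\cH^\flat$ is hereditary.

Finally, given $x,x'$, choose $C$ as in \eqref{eq:select} for the original method $\cH$. Then
\[
v_A(x,x')\le v_{A|C}(x,x')\le h(A|C)=u_A(x,x').
\]
By Theorem~\ref{thm:label}(a), the entries of $v_A$ and of $u_A$ have the same sum. Thus $v_A=u_A$.
\end{proof}

\section{Representability}\label{sec:rep}

We first recall the model of \cite{CMS}. A \emph{representer} $\omega=(X_\omega,A_\omega)$ is a finite set with at least two nodes, together with positive dissimilarities on a nonempty set of ordered pairs of distinct nodes, which we call arcs. The \emph{expansion constant} of a map $\phi$ from $\omega$ to $(X,A)$ is the maximum of $\phi^*A/A_\omega$ over the arcs. For a nonempty collection $\Omega$, let $\lambda^\Omega_A(x,x')$ be the infimum of the expansion constants of all maps from members of $\Omega$ with $x,x'$ in their image. When $\lambda_A^\Omega$ is positive off the diagonal for all $A$, the outputs $\SL(\lambda^\Omega_A)$ define a method $\cH^\Omega$.

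Property (P4) of \cite{CMS} asks that $\cH=\cH^\Omega$ for a collection of weakly connected representers whose dissimilarities all lie in one compact subinterval of $(0,\infty)$. The main theorem there states that an admissible method is robust if and only if it satisfies (P4). Its proof does not verify the bounds on the dissimilarities for the collection it constructs, and they cannot be imposed in general; see Example~\ref{ex:bounds}. We do not use that theorem.

Every $\cH^\Omega$ satisfies (A2), so we need a wider model. We let a scaled representer match the data approximately, and charge for the error of fit in both directions. Let $\Omega$ be a nonempty collection of networks, each with at least two nodes, and let $L>0$. Define
\begin{equation}\label{eq:elastic}
\lambda^{\Omega,L}_A(x,x')=\inf\big\{\,t+L\,\|\phi^*A-tA_\omega\|\ :\ \omega\in\Omega,\ t>0,\ \phi:X_\omega\to X,\ x,x'\in\im\phi\,\big\},
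\end{equation}
and let $\cH^{\Omega,L}$ have outputs $\SL(\lambda^{\Omega,L}_A)$. Thus a copy of $t*\omega$ with error $\varepsilon$ is merged by resolution $t+L\varepsilon$.

We call $\Omega$ \emph{proper} if no sequence $t_k*\omega_k$, with $\omega_k\in\Omega$ and $t_k\to0$, converges in $d_\cN$ to a network with two or more nodes. Every collection with uniformly bounded dissimilarities is proper, and in particular so is every finite collection.

\begin{property}{(P4$'$) Elastic Representability}
A method on $\cC$ is \emph{elastically representable with constant $L$} if it coincides on $\cC$ with $\cH^{\Omega,L}$ for some proper collection $\Omega$.
\end{property}

Properness is exactly the condition for \eqref{eq:elastic} to define a method, and robustness requires nothing further.

\begin{proposition}\label{prop:valid}
The function $\lambda^{\Omega,L}_A$ is positive off the diagonal for every network if and only if $\Omega$ is proper. In that case $\cH^{\Omega,L}$ is a hereditary method on $\cN$, and it is robust with constant $L$.
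\end{proposition}

The proof is in Appendix~\ref{app:valid}.

\subsection{The representers of a method}

For a method $\cH$ on $\cC$, let $\Omega_\cH=\{N\in\cC:h(N)=1\}$. The next result identifies the method generated by this collection, with no axiom assumed.

\begin{proposition}\label{prop:minorant}
Let $\cH$ be excisive and satisfy (R2) and (R3). Then $\Omega=\Omega_\cH$ is proper, and for all $A\in\cC(X)$,
\begin{equation}\label{eq:lambda}
\lambda^{\Omega,L}_A(x,x')=\min_{S\ni x,x'}h(A|S).
\end{equation}
On $\cC$, the method $\cH^{\Omega,L}$ is the largest hereditary method whose outputs lie below those of $\cH$.
\end{proposition}
\begin{proof}
By (R2), every network in $\cC$ with at least two nodes has a multiple in $\Omega$, so $\Omega\neq\emptyset$. If $t_k*\omega_k\to N$ and $N$ has at least two nodes, then $N\in\cC$ and $t_k=h(t_k*\omega_k)\to h(N)>0$. Hence $\Omega$ is proper.

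Both sides of \eqref{eq:lambda} vanish if $x=x'$. Let $x\ne x'$ and $S\ni x,x'$. Taking $t=h(A|S)$, $\omega=(S,t^{-1}A|S)$, and the inclusion map in \eqref{eq:elastic} proves ``$\le$''. Conversely, take any $(\omega,t,\phi)$ in \eqref{eq:elastic} and put $S=\im\phi$. By (R3) and (R2),
\[
h(A|S)\le h(tA_\omega)+L\|\phi^*A-tA_\omega\|=t+L\|\phi^*A-tA_\omega\|,
\]
which proves ``$\ge$''.

By \eqref{eq:select} and \eqref{eq:lambda}, $\SL(\lambda_A^{\Omega,L})\le\lambda_A^{\Omega,L}\le u_A$, and $\cH^{\Omega,L}$ is hereditary by Proposition~\ref{prop:valid}. If another hereditary method has outputs $u'_A\le u_A$ for all $A$, then $u'_A(x,x')\le u'_{A|S}(x,x')\le h(A|S)$ for all $S\ni x,x'$. So $u'_A$ is an ultrametric below $\lambda^{\Omega,L}_A$, and therefore $u'_A\le\SL(\lambda_A^{\Omega,L})$.
\end{proof}

\section{A generative model without admissibility}\label{sec:main}

We can now characterize robustness with the Axiom of Isolation in place of (A1) and (A2).

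\begin{theorem}\label{thm:main}
Let $\cC$ be the collection of all networks, of undirected networks, of networks satisfying the directed triangle inequality, or of finite metric spaces. Let $\cH$ be a method on $\cC$ satisfying (A0), and let $L>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cH$ is robust with constant $L$.
\item[(ii)] $\cH$ is excisive and continuous, and its root height satisfies (R2) and (R3).
\item[(iii)] $\cH$ is elastically representable with constant $L$.
\end{enumerate}
For a method not assumed to satisfy (A0), statement (iii) holds if and only if (i) holds and the method is hereditary.
\end{theorem}
\begin{proof}
For any method, (iii) implies (i) and heredity by Proposition~\ref{prop:valid}, and (i) implies (ii). If (ii) holds and $\cH$ is hereditary, then $\cH$ is the largest hereditary method below itself, so Proposition~\ref{prop:minorant} gives (iii). Finally, (ii) and (A0) imply heredity by Proposition~\ref{prop:heredity}.
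\end{proof}

The theorem applies to every admissible method, and no constant is lost in either direction. It also shows that a robust method on metric spaces satisfying (A0) extends to a method on all directed networks that is robust with the same constant.

We next locate the original model inside the elastic one. The root height is \emph{monotone} if $h(A)\le h(A')$ whenever $A\le A'$ in $\cC(X)$.

\begin{corollary}\label{cor:rigid}
Let $\cH$ be an excisive and continuous method on $\cC$ satisfying (R2), for instance a robust method. The following are equivalent.
\begin{enumerate}
\item[(i)] The root height is monotone.
\item[(ii)] $\cH$ satisfies the Axiom of Transformation (A2).
\item[(iii)] $u_A=\SL(\lambda^\Omega_A)$ on $\cC$ for some collection $\Omega$ of representers, with no bounds imposed on their dissimilarities.
\end{enumerate}
If $\cC$ consists of undirected networks, these hold exactly when $\cH$ is a positive multiple of single linkage.
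\end{corollary}
\begin{proof}
Assume (i). Then (A0) holds, so $\cH=\cH^\flat$ is hereditary by Proposition~\ref{prop:heredity}. Applying Lemma~\ref{lem:select} along a segment shows that $A\le A'$ implies $u_A\le u_{A'}$. Let $\phi:(X,A)\to(Y,B)$ be dissimilarity reducing with image $S$. For $0<\theta\le1$, the function $A_\theta=\theta A+(1-\theta)\phi^*B$ belongs to $\cC(X)$ and lies below $A$. As $\theta\downarrow0$, Theorem~\ref{thm:label}(b) and heredity give
\[
u_A\ge u_{A_\theta}\longrightarrow\phi^*u_{B|S}\ge\phi^*u_B .
\]
This proves (ii).

The implication (ii)$\Rightarrow$(iii) is the argument of \cite{CMS}. Take $\Omega=\Omega_\cH$ and $x\neq x'$. Normalizing the cluster in \eqref{eq:select} gives $\lambda^\Omega_A(x,x')\le u_A(x,x')$. A map from $\omega\in\Omega$ with $x,x'$ in its image has some expansion constant $t>0$ and is dissimilarity reducing from $t*\omega$. So (A2) gives $u_A(x,x')\le h(t*\omega)=t$. Hence $\lambda^\Omega_A=u_A$. The implication (iii)$\Rightarrow$(i) holds because $\lambda_A^\Omega$ is nondecreasing in $A$.

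In the undirected case, assume (A2) and let $c$ be the root height of $(\{0,1\},J)$. Inclusions of pairs give $u_A\le cA$, and so $u_A\le c\,\SL(A)$. For $x\ne x'$ let $\delta=\SL(A)(x,x')$. The indicator function of $\{y:\SL(A)(x,y)<\delta\}$ separates $x$ from $x'$ and is dissimilarity reducing into $(\{0,1\},\delta J)$. Thus $u_A(x,x')\ge c\delta$. Conversely, multiples of single linkage satisfy (i).
\end{proof}

If scale preservation is required for nonlinear changes of scale as well, then monotonicity of the root height is automatic. No axiom remains, and (P4) holds as originally stated.

\begin{corollary}\label{cor:ordinal}
For a method $\cH$ on $\cN$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cH$ is excisive and continuous, and $u_{\psi\circ A}=\psi\circ u_A$ for every increasing bijection $\psi$ of $[0,\infty)$.
\item[(ii)] $\cH=\cH^\Omega$ for a nonempty collection of weakly connected representers all of whose arcs have dissimilarity $1$.
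\end{enumerate}
Such a method satisfies (A2) and is robust with constant $1$.
\end{corollary}

The proof is in Appendix~\ref{app:ordinal}.

\section{Illustrative examples}\label{sec:examples}

Several examples use the following device. An \emph{$L$-cost} is a nonnegative function $F$ on the nonnegative matrices with zero diagonal, indexed by a finite set $Z_F$ with $|Z_F|\ge2$, such that $F(\alpha a)=\alpha F(a)$ for $\alpha>0$ and $|F(a)-F(a')|\le L\|a-a'\|$. For a nonempty family $\cF$ of $L$-costs put
\begin{equation}\label{eq:cost}
\lambda^\cF_A(x,x')=\inf\{F(\phi^*A):F\in\cF,\ \phi:Z_F\to X,\ x,x'\in\im\phi\}.
\end{equation}
By Claim~\ref{claim:cost}, if this is always positive for $x\ne x'$, then $\SL(\lambda^\cF_A)$ defines a method that is robust with constant $L$.

\begin{example}[Inadmissible methods covered by Theorem~\ref{thm:main}]\label{ex:triple}
For a $3\times3$ matrix $a$, let $\alpha\ge\beta\ge\gamma$ be the values of $\bar a$ on the three pairs of indices. For $\frac12\le\theta<1$ define
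\[
F_\theta(a)=\max\{\theta\alpha,\ \tfrac12(\alpha+\beta-\gamma)\}.
\]
This is a $\frac32$-cost that is positive for $a\neq0$, so it defines a robust method $\cH_\theta$. A map with image $\{p,q\}$ costs $\bar A(p,q)$, which gives (A1).

The second term of $F_\theta$ is the largest of the three numbers $\frac12(\bar a(i,j)+\bar a(i,k)-\bar a(j,k))$, where $\{i,j,k\}=\{1,2,3\}$. If $\phi$ is injective and has $z$ in its image, adding $\tau E_z$ raises one of these numbers by $\tau$, fixes the other two, and does not lower $\alpha$. The cost of any other map clearly does not decrease either. Hence (A0) holds.

On the equilateral metric space with three points and side $1$, all nodes merge at $\theta$. This space has a dissimilarity reducing map onto two points at distance $1$, so (A2) fails. We obtain a continuum of methods on each $\cC$ that satisfy (A1) and the hypotheses of Theorem~\ref{thm:main}. None of them is admissible or of the form $\cH^\Omega$.
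\end{example}

\begin{example}[The Axiom of Isolation cannot be omitted]\label{ex:delay}
Let $u_A=\SL(\kappa_A)$, where
\[
\kappa_A(x,x')=\bar A(x,x')+\max_{y\in\{x,x'\},\,z\in X}\min\big\{\bar A(y,z),\ \tfrac12\bar A(x,x')-\bar A(y,z)\big\}.
\]
The choice $z=y$ contributes $0$, so $\bar A\le\kappa_A\le\frac54\bar A$. Properties (A1) and (P2) are immediate. Along a correspondence $R$ the function $\kappa$ changes by at most $\frac52\dis R$, so (P3) follows from \eqref{eq:SL}.

For (P1), let $C$ be a block at resolution $\delta$ and let $x,x'\in C$. If $\bar A(x,x')\le\delta$, every pair $(y,z)$ with a positive contribution satisfies $\kappa_A(y,z)\le\frac54\bar A(y,z)\le\frac58\delta$. So $z\in C$, and $\kappa_{A|C}(x,x')=\kappa_A(x,x')$. If $\bar A(x,x')>\delta$, both values exceed $\delta$. Optimal chains between nodes of $C$ stay in $C$ and have links of cost at most $\delta$, so $u_{A|C}=u_A|C$.

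Now take the metric space with $A(p,q)=1$ and $A(p,r)=A(q,r)=4$. Then $u_A(p,r)=5$, whereas $p$ and $r$ on their own merge at $4$. This robust method is therefore not hereditary, so it is neither of the form $\cH^{\Omega,L}$ nor of the form $\cH^\Omega$. Accordingly, it violates (A0): $h(A)=5$ and $h(A+E_q)=4$.
\end{example}

\begin{example}[A single elastic representer]\label{ex:single}
Let $\Omega$ consist of the equilateral triangle of side $2$, and let $L=\frac32$. In an undirected network, consider a triple with largest dissimilarity $\alpha>0$ and smallest dissimilarity $\gamma$. The best scale in \eqref{eq:elastic} is $t=(\alpha+\gamma)/4$, and the cost is $\alpha-\gamma/2$. The triangles with sides $(5,4,4)$ and $(5,5,5)$ thus have root heights $3$ and $\frac52$. So (A0), unlike heredity, is not necessary for elastic representability.
\end{example}

\begin{example}[The bounds in (P4)]\label{ex:bounds}
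Let $\cF$ consist of the $3$-costs $\max\{a(1,2),a(2,1)\}$ and $a(1,2)+a(2,3)+a(3,1)$, on two and three indices respectively. A closed walk through distinct nodes has positive length, so we obtain a robust method. It satisfies (A1) by inspection, and (A2) because both costs are nondecreasing.

For $0<s\le1$, let $N_s$ have three nodes, with dissimilarities $1,1,s$ around a directed cycle and $4$ on the reverse arcs. All its nodes merge at $2+s$. Suppose the method were $\cH^\Omega$, with all dissimilarities in $\Omega$ at least $c>0$, and take $s<s'\le\min\{1,2c\}$. A map with expansion constant $t$ into $N_s$ has expansion constant at most $\max\{t,2\}$ into $N_{s'}$. This gives $2+s'\le2+s$, a contradiction. So the bounds in (P4) cannot be added to Corollary~\ref{cor:rigid}(iii), even for admissible robust methods.
\end{example}

\section{Conclusion}

Excisiveness and continuity make every merge height, after a canonical relabeling, a continuous selection of root heights of subnetworks. This allowed us to replace admissibility by the Axiom of Isolation, to represent the resulting robust methods with their exact stability constants, and to derive the Axiom of Transformation from monotonicity of one number.

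We have not classified the robust methods that fail to be hereditary. Example~\ref{ex:delay} shows that they exist, and Proposition~\ref{prop:minorant} attaches to each of them a largest elastically representable method below it. A generative model for them would have to let the surroundings of a representer delay a merge.

\appendix
\section{Relegated proofs}

\subsection{Proof of Theorem~\ref{thm:label}}\label{app:label}

We first show that when nodes are split into tiny groups, the output recovers these groups, although possibly in the wrong positions.

\begin{claim}\label{claim:fibers}
Let $A\in\cC(X)$ and let $\rho:Z\to X$ be surjective. As $B\to\rho^*A$ with $B\in\cC(Z)$, we have $\min_\sigma\|u_B-\rho^*\sigma^*u_A\|\to0$, where $\sigma$ ranges over the permutations of $X$.
\end{claim}
\begin{proof}
For every nonempty $T\subseteq Z$, the network $(T,B|T)$ converges in $d_\cN$ to $(\rho(T),A|\rho(T))$. If $|X|=1$, the claim follows from continuity of $h$. Otherwise let $m=\min\{h(A|S):|S|\ge2\}>0$. By \eqref{eq:select}, $u_A\ge m$ off the diagonal. Fix $0<\varepsilon<m/2$. By continuity, for $B$ close enough to $\rho^*A$:
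\begin{enumerate}
\item[(1)] there is a correspondence $R$ between $(Z,u_B)$ and $(X,u_A)$ with $\dis R<\varepsilon$;
\item[(2)] $h(B|T)>\varepsilon$ for every $T\subseteq Z$ with $|\rho(T)|\ge2$.
\end{enumerate}
If $(p,x),(p,x')\in R$, then $u_A(x,x')<\varepsilon$ and so $x=x'$. Thus $R$ is the graph of a surjection $f:Z\to X$, and $\|u_B-f^*u_A\|<\varepsilon$. It follows that $u_B<\varepsilon$ within a fiber of $f$, and $u_B>m-\varepsilon>\varepsilon$ between different fibers. Each fiber $T$ of $f$ is therefore a cluster of $u_B$, and excisiveness gives $h(B|T)<\varepsilon$. By (2), $\rho$ is constant on $T$. Hence $\rho=g\circ f$ for a map $g:X\to X$. This map is surjective, and so it is a permutation. For $\sigma=g^{-1}$ we get $f^*u_A=\rho^*\sigma^*u_A$.
\end{proof}

Call a surjection $\pi:Z\to X$ a \emph{marking} if its fibers have pairwise different sizes. Fix $A\in\cC(X)$, and let $O$ be the finite set of all $\sigma^*u_A$, with $\sigma$ a permutation of $X$. Choose $\mu>0$ smaller than every off-diagonal value of $u_A$ and every distance $\|w-w'\|$ between distinct members of $O$.

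\begin{claim}\label{claim:marks}
Let $\pi:Z\to X$ be a marking, let $w,w'\in O$, and let $\sigma$ be a permutation of $Z$. If $\|\sigma^*\pi^*w-\pi^*w'\|<\mu$, then $w=w'$.
\end{claim}
\begin{proof}
All nonzero values of $\sigma^*\pi^*w$ and $\pi^*w'$ exceed $\mu$, so the two functions vanish on the same pairs. That is, $\pi(\sigma(p))=\pi(\sigma(q))$ if and only if $\pi(p)=\pi(q)$. So $\sigma$ maps fibers of $\pi$ onto fibers of $\pi$. Their sizes differ, and therefore $\pi\circ\sigma=\pi$. Consequently $\|w-w'\|<\mu$, and $w=w'$.
\end{proof}

\noindent\emph{Step 1: A marking selects one member of $O$.} Let $\pi:Z\to X$ be a marking. By Claim~\ref{claim:fibers}, there is $\eta_\pi>0$ such that every $B$ in the nonempty convex set
\[
U_\pi=\{B\in\cC(Z):\|B-\pi^*A\|<\eta_\pi\}
\]
has some $w_B\in O$ with $\|u_B-\pi^*w_B\|<\mu/3$. By the choice of $\mu$, this $w_B$ is unique.

Fix $B_0\in U_\pi$, and apply Claim~\ref{claim:fibers} to the network $(Z,B_0)$ and the identity of $Z$. For every $B\in U_\pi$ near $B_0$ we obtain a permutation $\sigma$ of $Z$ with $\|u_B-\sigma^*u_{B_0}\|<\mu/3$. The triangle inequality gives $\|\sigma^*\pi^*w_{B_0}-\pi^*w_B\|<\mu$, so $w_B=w_{B_0}$ by Claim~\ref{claim:marks}. Thus $B\mapsto w_B$ is locally constant on the connected set $U_\pi$. Call its single value $w^\pi$.

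\medskip\noindent\emph{Step 2: The selection does not depend on the marking.} Suppose first that $\pi$ and $\pi'=\pi\circ\rho$ are both markings, where $\rho:Z'\to Z$ is surjective. Choose $B\in U_\pi$ with $\|B-\pi^*A\|<\eta_{\pi'}$, and let $B'=\rho^*B+sJ$. For small $s>0$ we have $B'\in U_{\pi'}$. Claim~\ref{claim:fibers}, applied to $(Z,B)$ and $\rho$, also gives a permutation $\sigma$ of $Z$ with $\|u_{B'}-\rho^*\sigma^*u_B\|<\mu/3$ once $s$ is small enough. Hence
\[
\|\sigma^*\pi^*w^\pi-\pi^*w^{\pi'}\|=\|\rho^*\sigma^*\pi^*w^\pi-\rho^*\pi^*w^{\pi'}\|<\mu ,
\]
and $w^\pi=w^{\pi'}$ by Claim~\ref{claim:marks}. Given two arbitrary markings, take a third whose fiber over each node is at least as large as both of theirs. It factors through each of them by a surjection. So all markings select the same member of $O$.

Define $v_A$ to be this member. Then (a) holds. By Claim~\ref{claim:fibers} and Step 1, for every $A\in\cC(X)$ and every marking $\pi$ of $X$,
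\begin{equation}\label{eq:limit}
u_B\to\pi^*v_A\qquad\text{as }B\to\pi^*A .
\end{equation}

\noindent\emph{Step 3: Property (b).} Let $\rho:Z\to X$ be any surjection. Choose $\pi:W\to Z$ with fibers of sizes $1,2,4,\dots,2^{|Z|-1}$. By uniqueness of binary expansions, both $\pi$ and $\rho\circ\pi$ are markings. Given $\varepsilon>0$, apply \eqref{eq:limit} to $\rho\circ\pi$ to find $\eta>0$ such that $\|u_{B'}-\pi^*\rho^*v_A\|\le\varepsilon$ whenever $B'\in\cC(W)$ and $\|B'-\pi^*\rho^*A\|<\eta$. If $B\in\cC(Z)$ and $\|B-\rho^*A\|<\eta$, this applies to $B'=\pi^*B+sJ$ for small $s$. As $s\downarrow0$, \eqref{eq:limit} for $(Z,B)$ and $\pi$ gives $u_{B'}\to\pi^*v_B$. Therefore $\|v_B-\rho^*v_A\|\le\varepsilon$.

\medskip\noindent\emph{Step 4: Excisiveness.} Let $C$ be a cluster of $v_A$. Take a marking $\pi$ of $X$, and put $T=\pi^{-1}(C)$ and $B_s=\pi^*A+sJ$. By \eqref{eq:limit} and the strict inequalities \eqref{eq:cluster}, $T$ is a cluster of $u_{B_s}$ for small $s$. Thus $u_{B_s}|T=u_{B_s|T}$. The restriction $\pi_T:T\to C$ is again a marking, so letting $s\downarrow0$ yields $\pi_T^*(v_A|C)=\pi_T^*v_{A|C}$. Hence $v_A|C=v_{A|C}$.

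\medskip\noindent\emph{Step 5: Uniqueness.} Let $v'$ also satisfy (a) and (b), and keep $\pi$ and $B_s$ as in Step 4. By (a), along some sequence $s\downarrow0$ we have $v'_{B_s}=\sigma^*u_{B_s}$ for one fixed permutation $\sigma$. By (b) and \eqref{eq:limit}, $\pi^*v'_A=\sigma^*\pi^*v_A$. Claim~\ref{claim:marks} gives $v'_A=v_A$. \qed

\subsection{Proof of Proposition~\ref{prop:valid}}\label{app:valid}

We treat the general costs of \eqref{eq:cost}, adapting the argument given in \cite{CMS} for expansion constants.

\begin{claim}\label{claim:cost}
Let $\cF$ be a nonempty family of $L$-costs such that $\lambda^\cF_A$ is positive off the diagonal for every network. Then $u_A=\SL(\lambda^\cF_A)$ defines a hereditary method on $\cN$ that is robust with constant $L$.
\end{claim}
\begin{proof}
Write $\lambda_A=\lambda_A^\cF$. This function is finite and symmetric. Homogeneity gives $F(0)=0$, so constant maps show that $\lambda_A$ vanishes on the diagonal. Hence $u_A$ is an ultrametric. Homogeneity also gives (P2). Maps and chains in a subset $S$ are maps and chains in $X$, which gives heredity.

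For (P1), let $C$ be a block at resolution $\delta$, and choose $\delta'>\delta$ at which it is still a block. Suppose that $x,x'\in C$ and $\lambda_A(x,x')\le\delta$. The infimum in \eqref{eq:cost} may then be restricted to pairs $(F,\phi)$ with $F(\phi^*A)<\delta'$. On the image of such a map we have $u_A\le\lambda_A<\delta'$, so the image lies in $C$. Thus $\lambda_{A|C}(x,x')\le\lambda_A(x,x')$. An optimal chain between two nodes of $C$ has links of cost at most $\delta$ and stays in $C$. Therefore $u_{A|C}\le u_A|C$, and heredity gives equality.

For (P3), let $R$ be a correspondence between $(X,A)$ and $(Y,B)$, and let $(x,y),(x',y')\in R$. We show that
\begin{equation}\label{eq:transfer}
\lambda_B(y,y')\le\lambda_A(x,x')+L\dis R .
\end{equation}
If $x\ne x'$, choose $f:X\to Y$ with graph contained in $R$, $f(x)=y$, and $f(x')=y'$. For every $\phi$ with $x,x'$ in its image, $f\circ\phi$ has $y,y'$ in its image and $\|(f\circ\phi)^*B-\phi^*A\|\le\dis R$. This gives \eqref{eq:transfer}. If $x=x'$, then $\bar B(y,y')\le\dis R$, and any map $\phi$ with image $\{y,y'\}$ has $F(\phi^*B)\le L\dis R$. This again gives \eqref{eq:transfer}. Exchanging the two networks and applying \eqref{eq:SL} proves (P3).
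\end{proof}

Each function $F_\omega(a)=\inf_{t>0}(t+L\|a-tA_\omega\|)$ is an $L$-cost, and \eqref{eq:elastic} is \eqref{eq:cost} for the family $\{F_\omega:\omega\in\Omega\}$. It remains to show that positivity is equivalent to properness.

Suppose that $\lambda_A^{\Omega,L}(x,x')=0$ with $x\ne x'$. Then there are $(\omega_k,t_k,\phi_k)$ as in \eqref{eq:elastic} with $t_k\to0$ and $\|\phi_k^*A-t_kA_{\omega_k}\|\to0$. Along a subsequence all the $\phi_k$ have the same image $S\ni x,x'$. Then $t_k*\omega_k\to(S,A|S)$, so $\Omega$ is not proper.

Conversely, suppose that $t_k\to0$ and $t_k*\omega_k\to(X,A)$ with $|X|\ge2$. For large $k$, an optimal correspondence has distortion below every off-diagonal value of $A$. It is then the graph of a surjection $\phi_k:X_{\omega_k}\to X$, and $\|\phi_k^*A-t_kA_{\omega_k}\|\to0$. So $\lambda^{\Omega,L}_A$ vanishes identically. \qed

\subsection{Proof of Corollary~\ref{cor:ordinal}}\label{app:ordinal}

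Assume (ii). The expansion constant of $\phi$ is the maximum of $\phi^*A$ over the arcs, which is a $1$-cost. By weak connectivity, it is a positive value of $A$ whenever $\phi$ is not constant. So Claim~\ref{claim:cost} applies, and $\cH$ is robust with constant $1$. All infima involved are minima over sets of values of $A$, so they commute with $\psi$. This proves (i).

Assume (i), and let $|X|\ge2$. The number $h(A)$ is an off-diagonal value of $A$. Otherwise some $\psi$ would fix every value of $A$ and move $h(A)$, contradicting $h(\psi\circ A)=\psi(h(A))$. Along the segment from $A$ to any $A'\ge A$, the root height is thus a continuous selection of the entries. By Lemma~\ref{lem:select} it is monotone, and Corollary~\ref{cor:rigid} gives (A2).

For a loopless directed graph $G$ with at least two nodes and $0<a\le b$, let $G_{a,b}$ be the dissimilarity equal to $a$ on the arcs and to $b$ on all other pairs of distinct nodes. Given $A$ and $\delta>0$, let $G$ be the threshold graph, whose arcs are the pairs with $0<A(x,x')\le\delta$. Then $G_{a,b}$ is a limit of functions $\psi_k\circ A$ with $\psi_k$ increasing bijections. Since $h$ is continuous and $h(A)$ is a positive value of $A$,
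\begin{equation}\label{eq:flat}
h(A)\le\delta\quad\Longrightarrow\quad h(G_{a,b})=\lim_k\psi_k(h(A))=a .
\end{equation}

Let $\Omega$ consist of the graphs $G$ with $h(G_{1,2})=1$, with dissimilarity $1$ on every arc. It contains the graph with two nodes and both arcs. Applying \eqref{eq:flat} to $A=G_{1,2}$ and $\delta=1$ shows that $h(G_{a,b})=a$ for all $G\in\Omega$. Every $G\in\Omega$ is weakly connected. Otherwise $G_{1,2}$ would have a dissimilarity reducing map onto $(\{0,1\},2J)$, whose root height is $2$, contradicting (A2).

Let $x\ne x'$ in a network $(X,A)$, put $\delta=u_A(x,x')$, and let $C$ be their block at resolution $\delta$. By \eqref{eq:select} and \eqref{eq:flat}, the threshold graph of $A|C$ at $\delta$ belongs to $\Omega$. Its inclusion in $X$ shows that $\lambda^\Omega_A(x,x')\le\delta$. Conversely, let $\phi$ map some $G\in\Omega$ to $X$, with $x,x'$ in its image and expansion constant $t$. Weak connectivity gives $t>0$, and $\phi$ is dissimilarity reducing from $G_{t,b}$ for $b=\|A\|\ge t$. By (A2), $u_A(x,x')\le h(G_{t,b})=t$. Hence $\lambda_A^\Omega=u_A$, and $\cH=\cH^\Omega$. \qed

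\begin{thebibliography}{99}
\bibitem{AB} M. Ackerman and S. Ben-David, \emph{A characterization of linkage-based hierarchical clustering}, J. Mach. Learn. Res., 17 (2016).
\bibitem{Agdur} V. Agdur, \emph{A classification of overlapping clustering schemes for hypergraphs}, arXiv:2404.03332, 2024.
\bibitem{CM10} G. Carlsson and F. M\'emoli, \emph{Characterization, stability and convergence of hierarchical clustering methods}, J. Mach. Learn. Res., 11 (2010), pp.~1425--1470.
\bibitem{CM13} G. Carlsson and F. M\'emoli, \emph{Classifying clustering schemes}, Found. Comput. Math., 13 (2013), pp.~221--252.
\bibitem{CMRS16} G. Carlsson, F. M\'emoli, A. Ribeiro, and S. Segarra, \emph{Excisive hierarchical clustering methods for network data}, arXiv:1607.06339, 2016.
\bibitem{CMRS18} G. Carlsson, F. M\'emoli, A. Ribeiro, and S. Segarra, \emph{Hierarchical clustering of asymmetric networks}, Adv. Data Anal. Classif., 12 (2018), pp.~65--105.
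\bibitem{CMS} G. Carlsson, F. M\'emoli, and S. Segarra, \emph{Robust hierarchical clustering for directed networks: An axiomatic approach}, arXiv:2108.07247, 2021.
\bibitem{Janowitz} M. F. Janowitz, \emph{Ordinal and Relational Clustering}, World Scientific, 2010.
\bibitem{JS} N. Jardine and R. Sibson, \emph{Mathematical Taxonomy}, Wiley, 1971.
\bibitem{KDGT} D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran, \emph{Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance}, arXiv:2609.11173, 2026.
\bibitem{Martinez} A. Mart\'inez-P\'erez, \emph{Gromov--Hausdorff stability of linkage-based hierarchical clustering methods}, arXiv:1311.5068, 2013.
\bibitem{McShane} E. J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc., 40 (1934), pp.~837--842.
\bibitem{MP} F. M\'emoli and G. V. F. Pinto, \emph{Motivic clustering schemes for directed graphs}, arXiv:2001.00278, 2020.
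\bibitem{Scholtes} S. Scholtes, \emph{Introduction to Piecewise Differentiable Equations}, Springer, 2012.
\end{thebibliography}

\end{document}
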